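# A Short Proof of the Contraction Factor of Differentially Quantized Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worker knows a smooth, strongly convex function on $\mathbb R^n$ and must lead a server to its minimizer using $nR$ bits per iteration. Lin, Kostina, and Hassibi proved that differentially quantized gradient descent (DQ-GD) does so with contraction factor at most $\max\{\sigma_{\rm GD},\rho_n2^{-R}\}$. Here $\sigma_{\rm GD}$ is the factor of unquantized gradient descent (GD) and $\rho_n$ is the quantizer's covering efficiency.

We prove this theorem by one induction, whose step consists of two triangle inequalities. The induction hypothesis is the convergence bound itself, so no separate analysis of gradient norms or quantization errors is needed. The algorithm, its parameters, and the finite-time guarantee are unchanged.

We also examine the accompanying converse, $\max\{\sigma_{\rm GD},2^{-R}\}$. The term $2^{-R}$ has a short proof. The term $\sigma_{\rm GD}$ is false for the class of algorithms for which it was stated. We prove it for algorithms that evaluate gradients along a GD trajectory, and DQ-GD is asymptotically optimal among those.

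**Index Terms:** quantized gradient descent, differential quantization, error feedback, predictive coding, linear convergence.

## I. Introduction

### A. Motivation and related work

When gradients must cross a digital link, one wants to know how many bits preserve the speed of the unquantized algorithm. The question goes back to Tsitsiklis and Luo [2]. Seide et al. [3] added past quantization errors to the next gradient before quantizing it. Stich et al. [4] and Karimireddy et al. [5] analyzed this error feedback through an error-corrected virtual iterate. Lin, Kostina, and Hassibi [1] evaluate the gradient at the corrected iterate, which then follows unquantized GD exactly. Their main theorem [1, Th. III.1] shows that the resulting algorithm, DQ-GD, has the contraction factor of GD at every rate above an explicit threshold.

Saha, Pilanci, and Goldsmith [6] combine this approach with computationally efficient quantizers. Michelusi, Scutari, and Lee [7] treat general linearly convergent algorithms by a joint induction on the optimization error and the quantizer input. Ye, Mitra, and Gupta [8] use a Lyapunov function to analyze a different algorithm, which matches the exponent of GD up to a constant factor.

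The simplest earlier proof of the exact bound that we know is the original one [1, App. B-A]. It has four parts:

1. an induction comparing the quantized and unquantized trajectories;
2. the convergence theorem for GD, which is cited;
3. a second induction bounding the quantization error through the gradient norms, followed by a geometric sum in three cases;
4. a final step combining these bounds.

Our proof takes from [1] the fact that the corrected iterate follows GD, and it uses two classical ideas. The first is that error feedback applied to the increments of a sequence is predictive coding of the sequence itself. This is the relation between sigma-delta and delta modulation [9]. The second, from quantized control [10], [11], is to keep the unknown point in a shrinking ball known to the decoder. An induction on the distance to the minimizer also appears in [1, App. D], for naive quantization, where it passes through a gradient bound.

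### B. Contributions

Let $\mathcal F_n$ be the function class defined in Section III-A, and let $x^*$ denote the minimizer of $f$. As in [1], the contraction factor of an algorithm A is
$$
\sigma_{\rm A}(n,R)=\inf_{R'\le R}\ \sup_{f\in\mathcal F_n}\ \limsup_{t\to\infty}\|\hat x_t-x^*\|^{1/t},\tag{1}
$$
where $\hat x_t$ is the server's iterate when A operates at rate $R'$.

Our main contribution is a short proof of
$$
\sigma_{\text{DQ-GD}}(n,R)\le\max\{\sigma_{\rm GD},\rho_n2^{-R}\}.\tag{2}
$$
Up to the stepsize, the quantizer input is the difference between the server's iterate and the next GD iterate. If both are near $x^*$, this difference fits into the quantizer. The server then lands near the GD iterate, and hence near $x^*$ again. The dynamic ranges of [1] are exactly the ones that make this induction close. The proof cites no lemma, from [1] or elsewhere, and it applies unchanged to any linearly convergent sequence in place of GD.

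The remaining results are not needed for (2). We give one short analysis covering the quantization in both momentum algorithms of [1]. We also show that the converse [1, Th. IV.1] fails as stated, in every dimension and for every condition number greater than 1, and we prove a replacement. We do not treat the infinite-dimensional or multi-worker results of [1].

Section II recalls the algorithms. Section III proves (2) and its extensions. Section IV treats the converses.

## II. Differentially Quantized Algorithms

### A. Quantizers

Let $\mathcal B(r)$ be the closed Euclidean ball of radius $r$ about the origin. A rate-$R$ quantizer is a map $Q$ from a subset of $\mathbb R^n$ to $\mathbb R^n$ that takes $2^{nR}$ values. It has dynamic range 1 if $\mathcal B(1)$ is the largest such ball in its domain. Its covering radius is $\varepsilon=\sup_u\|Q(u)-u\|>0$, and its covering efficiency $\rho_n$ is then defined by
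$$
\varepsilon=\rho_n2^{-R}.
$$
Iteration $t$ uses the scaled quantizer $Q_t(u)=r_tQ(u/r_t)$, where $r_t>0$. The only property we need is
$$
\|u\|\le r_t\quad\Longrightarrow\quad\|Q_t(u)-u\|\le\varepsilon r_t.\tag{3}
$$

### B. Differentially quantized gradient descent

DQ-GD [1, Alg. 1] starts from $\hat x_0$ and $e_{-1}=0$. For $t=0,1,\dots$ it performs
$$
\begin{aligned}
\text{Worker:}\quad&z_t=\hat x_t+\eta e_{t-1},&&u_t=\nabla f(z_t)-e_{t-1},\\
&q_t=Q_t(u_t),&&e_t=q_t-u_t,\\
\text{Server:}\quad&\hat x_{t+1}=\hat x_t-\eta q_t.
\end{aligned}\tag{4}
$$

### C. Differentially quantized momentum methods

For $\gamma\ge0$ and $y_{-1}=y_0=\hat x_0$, consider
$$
x_t=y_t+\nu(y_t-y_{t-1}),\qquad y_{t+1}=y_t+\gamma(y_t-y_{t-1})-\eta\nabla f(x_t).\tag{5}
$$
This is accelerated gradient descent (AGD) if $\nu=\gamma$, and the heavy ball method (HB) if $\nu=0$. Their quantized versions, DQ-AGD and DQ-HB [1, Algs. 2 and 3], can be written together as
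$$
\begin{aligned}
w_t&=\hat y_t+\eta e_{t-1},\qquad z_t=w_t+\nu(w_t-w_{t-1}),\\
u_t&=\nabla f(z_t)-(1+\gamma)e_{t-1}+\gamma e_{t-2},\\
\hat y_{t+1}&=\hat y_t+\gamma(\hat y_t-\hat y_{t-1})-\eta q_t,\qquad
\hat x_t=\hat y_t+\nu(\hat y_t-\hat y_{t-1}).
\end{aligned}\tag{6}
$$
Here $q_t$ and $e_t$ are as in (4), $e_{-2}=e_{-1}=0$, and $\hat y_{-1}=\hat y_0=\hat x_0$.

## III. Convergence Rates

### A. Definitions

Fix $0<\mu\le L$ and $D>0$. The class $\mathcal F_n$ consists of the continuously differentiable $f:\mathbb R^n\to\mathbb R$ such that $\nabla f$ is $L$-Lipschitz, $f-\frac\mu2\|\cdot\|^2$ is convex, and $\|\hat x_0-x^*\|\le D$. Write
$$
\kappa=\frac L\mu,\qquad\sigma=\sigma_{\rm GD}=\frac{L-\mu}{L+\mu}.
$$
The stepsize $\eta=2/(L+\mu)$ satisfies $\eta\mu=1-\sigma$ and $\eta L=1+\sigma$. We use the convention $0^0=1$.

### B. DQ-GD: convergence analysis

**Theorem III.1** (Convergence of DQ-GD [1, Th. III.1]). *Take any rate-$R$ quantizer with dynamic range 1 and covering efficiency $\rho_n$. Run (4) with $\eta=2/(L+\mu)$ and*
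$$
r_0=LD,\qquad r_{t+1}=\sigma^{t+1}LD+\varepsilon r_t\quad(t\ge0).\tag{7}
$$
*Then for every $f\in\mathcal F_n$ and $t\ge0$, the input $u_t$ lies in the domain of $Q_t$, and*
$$
\|\hat x_t-x^*\|\le\eta r_t-\sigma^{t+1}D.\tag{8}
$$
*In particular, (2) holds.*

*Proof.* The map $G(x)=x-\eta\nabla f(x)$ fixes $x^*$ and is $\sigma$-Lipschitz, by the following standard argument. If $f$ is $C^2$, the Jacobian $I-\eta\nabla^2f$ is symmetric with spectrum in $[-\sigma,\sigma]$. Otherwise, convolve $f$ with a smooth probability density supported in $\mathcal B(\delta)$. This preserves $L$-smoothness and $\mu$-strong convexity and changes $\nabla f$ by at most $L\delta$, so the claim follows as $\delta\to0$.

Substituting in (4) gives
$$
z_{t+1}=\hat x_{t+1}+\eta e_t=\hat x_t-\eta u_t=G(z_t).\tag{9}
$$
Thus $z_{t+1}$ is determined before $Q_t$ is applied. Since $z_0=\hat x_0$, it lies within $\sigma^{t+1}D$ of $x^*$.

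We prove (8) by induction. For $t=0$, its right side is $(1+\sigma)D-\sigma D=D$. If it holds at $t$, then by (9),
$$
\eta\|u_t\|=\|\hat x_t-z_{t+1}\|\le\|\hat x_t-x^*\|+\sigma^{t+1}D\le\eta r_t.
$$
So (3) applies, and by (9) again,
$$
\|\hat x_{t+1}-x^*\|\le\eta\|e_t\|+\|z_{t+1}-x^*\|\le\eta\varepsilon r_t+\sigma^{t+1}D=\eta r_{t+1}-\sigma^{t+2}D.
$$
The equality is (7) together with $\eta L=1+\sigma$. This proves (8).

Finally, $r_t=LD\sum_{j=0}^t\sigma^j\varepsilon^{t-j}\le(t+1)LD\max\{\sigma,\varepsilon\}^t$. Taking $t$-th roots in (8) gives (2). ∎

*Remark III.1.* Nothing is lost at finite $t$. The right side of (8) equals $\sigma^tD+\eta LD\sum_{j<t}\sigma^j\varepsilon^{t-j}$, which is at most
$$
\max\{\sigma,\varepsilon\}^t\left(1+\eta L\min\left\{t,\frac{\varepsilon}{|\sigma-\varepsilon|}\right\}\right)D,
$$
where $\varepsilon/0=\infty$. This implies the nonasymptotic bound [1, Th. B.1].

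### C. Other methods: convergence analysis

The induction used only the distance from $z_{t+1}$ to $x^*$, and not the way $z_{t+1}$ was computed. It therefore proves more.

**Corollary III.1** (Arbitrary trajectories). *Let $C\ge D$ and $s\ge0$. Suppose that for every $f\in\mathcal F_n$, the worker computes at iteration $t$ a point $x_{t+1}$ with $\|x_{t+1}-x^*\|\le s^{t+1}C$. Set $r_{-1}=0$ and*
$$
\eta r_t=(1+s)s^tC+\eta\varepsilon r_{t-1},\qquad
\hat x_{t+1}=\hat x_t-\eta Q_t\!\left(\frac{\hat x_t-x_{t+1}}{\eta}\right).
$$
*Then the contraction factor is at most $\max\{s,\rho_n2^{-R}\}$.*

*Proof.* With $u_t=(\hat x_t-x_{t+1})/\eta$ and $e_t=Q_t(u_t)-u_t$, we have $x_{t+1}=\hat x_{t+1}+\eta e_t=\hat x_t-\eta u_t$. The induction above applies with $(x_{t+1},s,C)$ in place of $(z_{t+1},\sigma,D)$. It gives $\|\hat x_t-x^*\|\le\eta r_t\le(t+1)(1+s)C\max\{s,\varepsilon\}^t$. ∎

The momentum algorithms (6) use a different quantizer input. Their guarantee in [1] carries an extra factor $\phi\ge1$, which Corollary III.1 avoids. That guarantee can also be proved briefly.

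**Theorem III.2** (Convergence with momentum). *Let $a_t>0$ satisfy $\limsup_ta_t^{1/t}\le s$. Run (6) with $r_{-2}=r_{-1}=0$ and*
$$
r_t=La_t+\varepsilon\big((1+\gamma)r_{t-1}+\gamma r_{t-2}\big).\tag{10}
$$
*If $f\in\mathcal F_n$ and the iterates (5) satisfy $\|x_t-x^*\|\le a_t$ and $\|y_t-x^*\|\le a_t$ for all $t\ge0$, then*
$$
\limsup_{t\to\infty}\|\hat x_t-x^*\|^{1/t}\le\max\{s,\varepsilon\phi\},\qquad
\phi=\frac{1+\gamma+\sqrt{(1+\gamma)^2+4\gamma/\varepsilon}}2.
$$

*Proof.* See Appendix A. ∎

For AGD with $\kappa>1$, take $\eta=1/L$, $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $s=(1-\kappa^{-1/2})^{1/2}$. Nesterov's bound [12, Sec. 2.2] gives $f(y_t)-f(x^*)\le\frac{L+\mu}2s^{2t}D^2$. By strong convexity and (5), we may take $a_t=(1+\gamma+\gamma/s)\sqrt{\kappa+1}\,s^tD$. This recovers [1, Th. III.2] with the same dynamic ranges.

For HB we claim only the conditional statement above. The unconditional statement [1, Th. III.3] relies on global convergence of HB with Polyak's parameters, which fails in general [13], even under higher-order smoothness assumptions [14].

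## IV. Converses

All algorithms in this section are deterministic.

### A. Arbitrary rate-limited algorithms

**Theorem IV.1** (Volume converse). *If $\hat x_t$ is a function of $t$ messages, each taking at most $2^{nR}$ values, then $\sigma_{\rm A}(n,R)\ge2^{-R}$.*

*Proof.* Fix $0<s<2^{-R}$. Let $E_t$ be the union of the balls of radius $s^t$ about the possible values of $\hat x_t$. Its volume is at most $(2^Rs)^{nt}\operatorname{vol}\mathcal B(1)$, which is summable in $t$. By the Borel–Cantelli lemma, some $c\in\hat x_0+\mathcal B(D)$ lies in only finitely many $E_t$. For $f(x)=\frac\mu2\|x-c\|^2$, we then have $\|\hat x_t-x^*\|>s^t$ for all large $t$. ∎

This is the volume argument of [1]. The Borel–Cantelli step supplies a single $f$ that works for all large $t$, as (1) requires.

### B. Quantized gradient descent algorithms

The class $\mathcal A_{\rm GD}$ of [1, Def. IV.1] allows any dynamic ranges, any fixed stepsize $\eta>0$, and any family of quantizers whose covering radius vanishes as $R\to\infty$. The server updates $\hat x_{t+1}=\hat x_t-\eta Q_t(u_t)$, and the worker must choose
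$$
z_t\in\hat x_t+\operatorname{span}\{e_0,\dots,e_{t-1}\},\qquad
u_t\in\nabla f(z_t)+\operatorname{span}\{e_0,\dots,e_{t-1}\}.
$$
It is asserted in [1, Th. IV.1] that every such algorithm has $\sigma_{\rm A}(n,R)\ge\max\{\sigma_{\rm GD},2^{-R}\}$.

Bisection is a counterexample. Take $n=R=1$ and the uniform quantizer on $[-1,1]$, with values $\pm\frac12$. Set $\eta=1/L$, $r_t=2^{-t}LD$, and $u_t=f'(\hat x_t)$. If $|\hat x_t-x^*|\le2^{-t}D$, then $|u_t|\le r_t$. The server takes a step of length $2^{-t-1}D$, directed toward $x^*$ whenever $\hat x_t\ne x^*$. Hence $|\hat x_{t+1}-x^*|\le2^{-t-1}D$. The contraction factor is at most $\frac12$, which is below $\sigma_{\rm GD}$ for $\kappa>3$.

The failure persists as $n\to\infty$.

**Theorem IV.2** (Failure of the converse within $\mathcal A_{\rm GD}$). *For every $\kappa>1$ there are $s<\sigma_{\rm GD}$ and $R_0<\infty$, depending only on $\kappa$, such that*
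$$
\inf_{{\rm A}\in\mathcal A_{\rm GD}}\sigma_{\rm A}(n,R)\le s\qquad\text{for all }n\ge1\text{ and }R\ge R_0.
$$

*Proof sketch.* A quantizer can amplify very small inputs and still have a small covering radius. Alternating between a tight and a wide dynamic range then imitates two alternating stepsizes, and these can outperform any constant stepsize [15]. The full proof is in Appendix B-A. ∎

The step that fails in [1, App. C-B] is the identification of $\sigma_{\rm A}(n,\infty)$, which by (1) is an infimum over all rates, with the contraction factor of unquantized GD.

### C. Algorithms that follow a GD trajectory

The converse becomes true if the class is defined by the principle of differential quantization itself.

**Definition IV.1** (Class $\mathcal A_{\rm DQ}$). An algorithm in $\mathcal A_{\rm DQ}$ fixes any $\eta>0$, and its worker computes $x_0=\hat x_0$ and $x_{t+1}=x_t-\eta\nabla f(x_t)$. Message $t$ is an arbitrary function of $\nabla f(x_0),\dots,\nabla f(x_t)$ that takes at most $2^{nR}$ values. The iterate $\hat x_{t+1}$ is an arbitrary function of messages $0,\dots,t$.

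By (9), DQ-GD belongs to this class.

**Theorem IV.3** (Converse within $\mathcal A_{\rm DQ}$). *Every ${\rm A}\in\mathcal A_{\rm DQ}$ satisfies $\sigma_{\rm A}(n,R)\ge\max\{\sigma_{\rm GD},2^{-R}\}$.*

*Proof sketch.* The second term is Theorem IV.1. For the first, we repeatedly move the minimizer within a region that GD has not yet visited. The full proof is in Appendix B-B. ∎

By Rogers' theorem [16, Th. 3], for each fixed $\varepsilon\in(0,1)$ the unit ball of $\mathbb R^n$ can be covered by $2^{o(n)}\varepsilon^{-n}$ balls of radius $\varepsilon$. So if $R>0$ and $2^{-R}<\varepsilon<1$, then for all large $n$ there is a quantizer on $\mathcal B(1)$ with rate at most $R$ and covering radius at most $\varepsilon$. Theorems III.1 and IV.3 now give
$$
\lim_{n\to\infty}\ \inf_{{\rm A}\in\mathcal A_{\rm DQ}}\sigma_{\rm A}(n,R)=\max\{\sigma_{\rm GD},2^{-R}\}.\tag{11}
$$

## V. Conclusion

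DQ-GD transmits the difference between the server's iterate and the next GD iterate. Both points are close to the minimizer, so the convergence bound (8) also prevents quantizer overload, and one induction proves the main theorem of [1]. The same induction quantizes any linearly convergent method. The matching converse fails within $\mathcal A_{\rm GD}$ but holds within $\mathcal A_{\rm DQ}$, where DQ-GD attains the limit (11).

## Appendix A: Proof of Theorem III.2

Since $q_t-e_t=u_t$, (6) gives
$$
w_{t+1}=\hat y_t+\gamma(\hat y_t-\hat y_{t-1})-\eta u_t=w_t+\gamma(w_t-w_{t-1})-\eta\nabla f(z_t).
$$
This is (5) with the same initial values, so $(w_t,z_t)=(y_t,x_t)$ and $\|\nabla f(z_t)\|\le La_t$. If $\|e_j\|\le\varepsilon r_j$ for all $j<t$, then (6) and (10) give $\|u_t\|\le r_t$, and (3) gives $\|e_t\|\le\varepsilon r_t$. So this bound holds for all $t$.

There is no need to solve (10). The number $\omega=\varepsilon\phi$ satisfies $\varepsilon(1+\gamma+\gamma/\omega)=\omega$. Define $b_{-2}=b_{-1}=0$ and $b_t=La_t+\omega b_{t-1}$. Then $b_{t-2}\le b_{t-1}/\omega$, so by induction
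$$
r_t\le La_t+\varepsilon(1+\gamma+\gamma/\omega)\,b_{t-1}=b_t=L\sum_{j=0}^ta_j\omega^{t-j}.
$$
Hence $\|\hat y_t-x^*\|\le a_t+\eta\varepsilon b_{t-1}$, which is $O(m^t)$ for every $m>\max\{s,\omega\}$. The same holds for $\hat x_t=(1+\nu)\hat y_t-\nu\hat y_{t-1}$. ∎

## Appendix B: Converses

### A. Proof of Theorem IV.2

Write $G_h(x)=x-h\nabla f(x)$. We use the two-step theorem of Altschuler and Parrilo [15, Sec. 2.2], first proved in Altschuler's thesis [17, Th. 8.11]. Set $S=\sqrt{L^2+(L-\mu)^2}$ and
$$
\alpha=\frac2{\mu+S},\qquad\beta=\frac2{2L+\mu-S},\qquad\tau=\frac{S-L}{2\mu+S-L}.
$$
The theorem states that every $L$-smooth, $\mu$-strongly convex $f$ satisfies
$$
\|G_\beta(G_\alpha(x))-x^*\|\le\tau\|x-x^*\|\quad\text{for all }x.\tag{12}
$$
Since $S>L$, we have $\alpha<\beta$ and
$$
\tau=\frac{(L-\mu)^2}{(L-\mu)^2+2\mu(S+L)}<\frac{(L-\mu)^2}{(L-\mu)^2+4\mu L}=\sigma^2.
$$
Also $\alpha<2/L$, so $G_\alpha$ is 1-Lipschitz by the Jacobian argument of Section III-B. The map $G_\beta$ is $(1+\beta L)$-Lipschitz.

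*The quantizer.* Put $p=\beta/\alpha>1$ and $K=\beta L(1+\beta L)+2\alpha L$. Choose $\delta>0$, depending only on $\kappa$, so small that
$$
p\delta\le1,\qquad\beta L\delta\le1,\qquad s:=\sqrt{\tau+K\delta}<\sigma.
$$
Take a maximal $\delta^2$-separated subset of $\mathcal B(1)$. It is a $\delta^2$-net, and by comparing volumes it has at most $(3/\delta^2)^n$ points. Let $Q(u)$ be a net point nearest to $pu$ if $\|u\|\le\delta$, and a net point nearest to $u$ if $\delta<\|u\|\le1$. The rate of $Q$ is at most $R_0=\log_2(3/\delta^2)$, and
$$
\|Q(u)-u\|\le p\delta\ \text{ on }\mathcal B(1),\qquad
\|Q(u)-pu\|\le\delta^2\ \text{ on }\mathcal B(\delta).\tag{13}
$$
Letting $\delta\to0$ as the rate grows gives a family with vanishing covering radius, as $\mathcal A_{\rm GD}$ requires.

*The algorithm.* Take $\eta=\alpha$, $z_t=\hat x_t$, and $u_t=\nabla f(\hat x_t)$. With $D_k=s^{2k}D$, use the ranges $r_{2k}=LD_k$ and $r_{2k+1}=2LD_k/\delta$.

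Suppose that $\|\hat x_{2k}-x^*\|\le D_k$, as holds for $k=0$. Then $\|u_{2k}\|\le r_{2k}$, and the first bound in (13) gives
$$
\|\hat x_{2k+1}-G_\alpha(\hat x_{2k})\|\le\beta L\delta D_k.
$$
Hence $\|\hat x_{2k+1}-x^*\|\le2D_k$ and $\|u_{2k+1}\|\le\delta r_{2k+1}$. The second bound in (13) gives
$$
\|\hat x_{2k+2}-G_\beta(\hat x_{2k+1})\|\le2\alpha L\delta D_k.
$$
Together with (12), these yield $\|\hat x_{2k+2}-x^*\|\le(\tau+K\delta)D_k=D_{k+1}$. By induction, the contraction factor is at most $s$. ∎

### B. Proof of Theorem IV.3

We use a resisting oracle in the manner of Nemirovski and Yudin [18]. By Theorem IV.1, it suffices to fix an operating rate and a number $0<s<\sigma$, and to find $f\in\mathcal F_n$ with $\|\hat x_t-x^*\|\ge s^t$ for infinitely many $t$.

Every $\eta$ satisfies $\max\{|1-\eta\mu|,|1-\eta L|\}\ge\sigma$. Fix $\theta\in(s,\sigma)$. By continuity, there is an interval $I=[\lambda-\delta,\lambda+\delta]\subseteq[\mu,L]$, with $\delta>0$, such that $|1-\eta\ell|\ge\theta$ for all $\ell\in I$.

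Translate so that $\hat x_0=0$. Call $g:\mathbb R\to\mathbb R$ *admissible* if all its difference quotients lie in $I$ and its zero $c$ lies in $[D/2,D]$. For such $g$, the function
$$
f(x)=\int_0^{x(1)}g(v)\,dv+\frac\mu2\sum_{i=2}^nx(i)^2
$$
belongs to $\mathcal F_n$. Its GD trajectory stays on the first coordinate axis, which we identify with $\mathbb R$. Each step multiplies $x_t-c$ by $1-\eta\ell$ for some $\ell\in I$, so
$$
|x_t-c|\ge\theta^tD/2.\tag{14}
$$

We construct admissible functions $g_k$ and nested closed intervals $J_k$ of positive length, with centers $c_k$, such that $g_k(x)=\lambda(x-c_k)$ on $J_k$. Start with $J_0=[D/2,D]$, $g_0(x)=\lambda(x-3D/4)$, and $T_0=0$.

Given $g_k$, choose $T=T_{k+1}>T_k$ so large that $h=\theta^TD/4$ satisfies
$$
[c_k-h,c_k+h]\subseteq J_k,\qquad\frac{\delta h}{2\lambda}\ge2s^T.
$$
This is possible because $s<\theta<1$. Define the trapezoid
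$$
b(x)=\delta\min\big\{h/2,\ \max\{0,\,h-|x-c_k|\}\big\}.
$$
Both $g_k+b$ and $g_k-b$ have all their difference quotients in $I$, and both have slope $\lambda$ on $M=[c_k-h/2,c_k+h/2]$. Their zeros $c_k\mp\delta h/(2\lambda)$ are interior to $M$ because $\delta<\lambda$. In particular, both are admissible.

By (14), the points $x_0,\dots,x_T$ generated by $g_k$ are at distance at least $2h$ from $c_k$. So $g_k+b$ and $g_k-b$ generate these same points and gradients, and hence the same $\hat x_T$. One of their two zeros is at distance at least $2s^T$ from $\hat x_T$. Call that zero $c_{k+1}$ and the corresponding function $g_{k+1}$. Choose $J_{k+1}\subseteq M$ centered at $c_{k+1}$, with radius at most $s^T$. It contains none of $x_0,\dots,x_T$.

The heights of the trapezoids are summable, so $g_k$ converges uniformly to a function $g$ whose difference quotients lie in $I$. For each $k$, $g$ agrees with $g_k$ outside $J_k$, so its zero lies in $J_k$. Thus $g$ is admissible. For each $k\ge1$ it produces the same $\hat x_{T_k}$ as $g_k$ does, and therefore
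$$
\|\hat x_{T_k}-x^*\|\ge2s^{T_k}-s^{T_k}=s^{T_k}.\qquad\blacksquare
$$
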